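# Identifying Unperturbed and Responsive Cellular Programs: A Short Proof and a Necessary Correction

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Separating background cellular programs from perturbation responses is a basic goal of single-cell modeling. A recent theorem asserts that likelihood maximization with contrastive alignment identifies the background as a block and the responsive variables one by one. We prove the first assertion at full strength in a few lines, using two of its five assumptions. **The second assertion is false, so the theorem as stated has no proof.** Even when the encoder inverts the fitted decoder, every admissible model with at least two responsive variables has an observationally equivalent rotated version. In an explicit example, the ambiguity is nonlinear. We give a corrected theorem with a short, self-contained proof, and show that none of our corrections can be omitted.

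## 1 INTRODUCTION

A gene perturbation changes some cellular programs and leaves many others intact. Latent causal models try to recover both kinds from expression data. Their coordinates can be interpreted biologically only when the data determine them, which is the question of identifiability.

The paper *Identifying Unperturbed Cellular Programs Enables Accurate Single-Cell Perturbation Prediction*, cited below as [S], studies this question for linear Gaussian latent variables under a nonlinear decoder. Its main result, Theorem 3.1, claims block identifiability of the invariant variables and component-wise identifiability of the responsive ones.

**Related works.** Recovering a shared block from paired views follows von Kügelgen et al. (2021). For the responsive variables, [S] borrows steps from Liu et al. (2026), and Jiang et al. (2026) state a variant for the same generative model. The closest precedent for our positive argument is Smith (2026), who identifies independent Gaussian factors from their mean and variance responses. App. A attributes each ingredient.

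**Motivations.** The proof in [S] first asserts that the fitted and true responsive variables are affinely related (its Eq. 15). It then asserts that a matrix carrying one diagonal precision to another is a scaled permutation (its Eq. 16). The first assertion does not follow from the assumptions, and a rotation contradicts the second. A simpler proof must therefore begin with a correct statement.

**Contributions.** *A Short Proof (§ 3).* We prove the invariant-block claim as stated and a corrected component-wise claim, without invoking any earlier identifiability theorem. *A Refutation (§ 3).* We show that the original component-wise claim fails for every admissible model. *A Concrete Repair (§ 4).* Our added assumptions hold under a single-node version of the richness condition in [S]. *Explicit Counterexamples (§ 5).* We give a linear and a nonlinear example in which both competing models satisfy all five assumptions of [S].

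## 2 PROBLEM SETUP: THE LATENT CAUSAL GENERATIVE MODEL

### 2.1 INVARIANT AND RESPONSIVE VARIABLES

In environment $u\in\mathcal U$, the model of [S] is

$$z_\iota=\lambda_{\iota\iota}z_\iota+n_\iota,\qquad n_\iota\sim\mathcal N(\mu_\iota,\operatorname{diag}\beta_\iota),\tag{1}$$

$$z_\nu=\lambda_{\nu\iota}(u)z_\iota+\lambda_{\nu\nu}(u)z_\nu+n_\nu,\qquad n_\nu\sim\mathcal N(\mu_\nu(u),\operatorname{diag}\beta_\nu(u)),\tag{2}$$

$$x=g(z_\iota,z_\nu).\tag{3}$$

Here $z_\iota\in\mathbb R^{d_\iota}$ and $z_\nu\in\mathbb R^{d_\nu}$, and the noises are independent with positive variances. We number the nodes so that parents come first, which makes $\lambda_{\iota\iota}$ and $\lambda_{\nu\nu}(u)$ strictly lower triangular. We write $s$ and $v$ for values of $z_\iota$ and $z_\nu$.

Given $z_\iota=s$, Eq. (2) defines a law $\mathcal N(B_us+a_u,\Sigma_u)$ with $\Sigma_u\succ0$. Conversely, every such conditional law comes from exactly one choice of parameters. Take the unique factorization $\Sigma_u=L\Delta L^\top$, with $L$ unit lower triangular and $\Delta$ diagonal, and set

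$$\lambda_{\nu\nu}=I-L^{-1},\quad \lambda_{\nu\iota}=L^{-1}B_u,\quad \mu_\nu=L^{-1}a_u,\quad \operatorname{diag}\beta_\nu=\Delta.\tag{4}$$

These parameters are continuous in $(B_u,a_u,\Sigma_u)$.

### 2.2 THEORETICAL TARGET: THE TWO CLAIMS

Let $f=(f_\iota,f_\nu):\mathcal X\to\mathbb R^{d_\iota}\times\mathbb R^{d_\nu}$ be an encoder. The theorem in [S] has two conclusions.

**Claim I** (Block identifiability). There is a bijection $h_\iota$ of $\mathbb R^{d_\iota}$ with $f_\iota(x)=h_\iota(z_\iota)$ a.s.

**Claim II** (Component-wise identifiability). There are a permutation matrix $P$, a diagonal $D\succ0$ and a vector $c$ with $f_\nu(x)=PDz_\nu+c$ a.s.

## 3 THEORY: WHAT THE MODEL IDENTIFIES

Asms. 3.1–3.5 are those of [S], with the same numbering.

### 3.1 STRUCTURAL ASSUMPTIONS

Let $\lambda_j(u)\in\mathbb R^{|\mathrm{pa}(j)|}$ collect the incoming weights of $z_{\nu,j}$. Put $\tau_j=1/\beta_{\nu,j}$ and $\kappa_j=\tau_j\mu_{\nu,j}$. We call the graph *complete* if each $\mathrm{pa}(j)$ contains all predecessors of $z_{\nu,j}$, including all of $z_\iota$.

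**Assumption 3.1** (Anchor). *Both $\lambda_{\nu\iota}$ and $\lambda_{\nu\nu}$ vanish at a control environment $u_0$.*

**Assumption 3.2** (Decoder). *The map $g:\mathbb R^{d_\iota+d_\nu}\to\mathcal X$ is a $C^1$ diffeomorphism.*

**Assumption 3.3** (Richness). *For each $j$: (a) the vectors $\lambda_j(u)-\lambda_j(u_0)$ span $\mathbb R^{|\mathrm{pa}(j)|}$; (b) two environments $u_j',u_j''$ change $(\kappa_j,\tau_j)$ from its control value in linearly independent directions.*

### 3.2 POSITIVE PAIRS AND THE OBJECTIVE

**Assumption 3.4** (Coverage). *A label $u\ne u_0$ is drawn from a law $q$. For each $j$, with positive probability $(\lambda_j,\kappa_j,\tau_j)(u)$ differs from its control value.*

**Assumption 3.5** (Pairing). *A pair $(x^{(u_0)},x)$ shares $z_\iota$. Given $z_\iota$ and $u\sim q$, its two responsive vectors are drawn independently from Eq. (2), at $u_0$ and at $u$.*

The independence is made explicit in [S, App. B.2].

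A fitted model $\phi$ has the form (1)–(3), has the true dimensions, and satisfies Asms. 3.1 and 3.2. We mark its parameters with hats. Encoders are $C^1$, so that $g^{-1}$ is an encoder, as the proof in [S] also requires. For $\alpha>0$, the objective is

$$\mathcal J(\phi,f)=\mathbb E\log p_\phi(x\mid u)-\alpha\,\mathbb E\|f_\iota(x^{(u_0)})-f_\iota(x)\|^2.\tag{5}$$

A *solution* is a global maximizer that meets the two side conditions of [S]: it reproduces the law of $x$ in every environment, and $s\mapsto f_\iota(g(s,v))$ is injective for each $v$. **The theorem in [S] asserts Claims I and II for all solutions under Asms. 3.1–3.5.**

The true model with encoder $g^{-1}$ maximizes the likelihood term and has zero alignment loss. Hence a pair $(\phi,f)$ meeting the side conditions is a solution exactly when its alignment loss is zero.

### 3.3 IDENTIFIABILITY RESULTS

Eq. (5) does not involve $f_\nu$, so any conclusion about $f_\nu$ must link it to the fitted model. We call a solution *tied* if $f=\hat g^{-1}$. We also need two assumptions absent from [S]. Write $p_u(v\mid s)$ for the true conditional density, and set

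$$\ell_u(s,v)=\log\frac{p_u(v\mid s)}{p_{u_0}(v\mid s)},\qquad r_j(u)=\frac{\beta_{\nu,j}(u)}{\beta_{\nu,j}(u_0)}.$$

**Assumption 3.6** (Joint richness). *For a dense set of $s$, each function $v\mapsto v_j$ lies in the linear span of $1$ and the functions $\ell_u(s,\cdot)$.*

**Assumption 3.7** (Separating anchors). *On some set $\mathcal U_0\ni u_0$, both $\lambda_{\nu\nu}$ and $\hat\lambda_{\nu\nu}$ vanish. For each $i\ne j$, some $u\in\mathcal U_0$ has $r_i(u)\ne r_j(u)$.*

**Theorem 3.1** (Corrected identifiability). *Suppose Asms. 3.2 and 3.5 hold, and let $(\phi,f)$ be a solution.*

1. *Claim I holds.*
2. *Suppose also that Asm. 3.1 holds and the solution is tied. If $d_\nu=1$, or if Asms. 3.6 and 3.7 hold, then $f_\nu(x)=PDz_\nu+c$ for a permutation matrix $P$, an invertible diagonal $D$ and a vector $c$.*

*Proof.* See App. B.2. ∎

**Theorem 3.2** (Failure of Claim II). *In parts 1 and 2, take any true model satisfying Asms. 3.1–3.5.*

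1. *(Encoder and signs.) There is a solution with $f_\nu\equiv0$, and a tied solution with $f_\nu(x)=-z_\nu$.*
2. *(Rotations.) Let $\lambda_{\nu\nu}$ vanish on $\mathcal U_0\ni u_0$, and suppose $r_i=r_j$ on $\mathcal U_0$ for some $i\ne j$. This is automatic when $\mathcal U_0=\{u_0\}$ and $d_\nu\ge2$. Then some tied solution has $\hat\lambda_{\nu\nu}=0$ on $\mathcal U_0$ and $f_\nu(x)=Mz_\nu+c$, where $M$ is not a scaled permutation. If the graph is complete, the fitted model can be chosen to satisfy Asms. 3.1–3.5 too.*
3. *(Nonlinear mixing.) There are a true model and a tied solution for which $f_\nu(x)$ is not affine in $z_\nu$, although both models satisfy Asms. 3.1–3.5 on the complete graph and Asm. 3.7 holds.*

*Each of these tied solutions also reproduces the joint law of the positive pairs.*

*Proof.* See App. B.3. ∎

*Remark 1.* Under Asms. 3.1–3.5 alone, Claim II holds up to signs for all tied solutions **if and only if $d_\nu=1$**. Since the competing models generate the same pairs, the failure does not come from a poor use of the data in Eq. (5).

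*Remark 2.* We changed Claim II in four ways: we tied the encoder, allowed signs, and added Asms. 3.7 and 3.6. Part 1 of Thm. 3.2 shows that the first two changes cannot be omitted. The examples in § 5.1 and § 5.2 do the same for the other two. We do not claim that Asm. 3.6 is the weakest possible condition.

## 4 APPROACH: A REPAIR BY SINGLE-NODE PERTURBATIONS

Asm. 3.3(b) requires $u_j'$ and $u_j''$ to change node $j$, but lets them change everything else as well. Removing that freedom, and fitting no responsive edges in those environments, repairs the theorem.

**Corollary 4.1.** *Suppose Asms. 3.1, 3.2, 3.3(b) and 3.5 hold, and each $u_j',u_j''$ differs from the control only in the noise law of node $j$. Then every tied solution with $\hat\lambda_{\nu\nu}=0$ in these environments satisfies Claim I, and satisfies Claim II up to signs.*

*Proof.* In the two environments for node $j$,

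$$\ell_u=\Delta\kappa_j\,v_j-\tfrac12\Delta\tau_j\,v_j^2+\text{const},$$

where $\Delta$ denotes the change from the control. By Asm. 3.3(b) we can solve for $v_j$, which gives Asm. 3.6. One of the two environments has $\Delta\tau_j\neq0$, and there $r_j\ne1=r_i$ for all $i\ne j$. This gives Asm. 3.7, so Thm. 3.1 applies. ∎

All other environments may have arbitrary weights.

## 5 FINDINGS: EXPLICIT COUNTEREXAMPLES

In both examples, $d_\iota=1$, $z_\iota\sim\mathcal N(0,1)$, $g$ is the identity, $q$ is uniform, and the graph is complete.

### 5.1 A ROTATION

Let $d_\nu=2$ and $\hat v=Qv$, where $Q=\frac15\begin{pmatrix}4&-3\\3&4\end{pmatrix}$. The table gives the conditional laws given $s$.

| | True model | Rotated model |
|---|---|---|
| $u_0$ | $\mathcal N(0,I)$ | $\mathcal N(0,I)$ |
| $u_1$ | $\mathcal N((1,0),I)$ | $\mathcal N((4/5,3/5),I)$ |
| $u_2$ | $\mathcal N((0,1),I)$ | $\mathcal N((-3/5,4/5),I)$ |
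| $u_3$ | $\mathcal N(0,2I)$ | $\mathcal N(0,2I)$ |
| $u_4$ | $\mathcal N((s,s),I)$ | $\mathcal N((s/5,7s/5),I)$ |
| $u_5$ | centered; weight $1$ on $v_1\to v_2$; noise variances $(1,1)$ | centered; weight $-1/2$ on $\hat v_1\to\hat v_2$; noise variances $(2/5,5/2)$ |

In each column, $u_4,u_5$ give Asm. 3.3(a), while $u_1,u_2,u_3$ give Asms. 3.3(b) and 3.4. The shifts $u_1,u_2$ also give Asm. 3.6. With decoder $(s,\hat v)\mapsto(s,Q^\top\hat v)$, the rotated model generates the same data. Yet each of its responsive coordinates mixes $v_1$ and $v_2$.

### 5.2 A NONLINEAR TWIST

Let $d_\nu=3$, and use the orthonormal coordinates

$$a=v_1,\qquad b=(v_2-v_3)/\sqrt2,\qquad t=(v_2+v_3)/\sqrt2.$$

Define $p_u(v\mid s)\propto\exp\{(F_u(s,v)-\|v\|^2)/2\}$, with $F_u$ as follows.

| | $u_0$ | $u_1$ | $u_2$ | $u_3$ | $u_4$ | $u_5$ | $u_6$ | $u_7$ |
|---|---|---|---|---|---|---|---|---|
| $F_u$ | $0$ | $t$ | $-\lVert v\rVert^2$ | $a+bt$ | $st$ | $b-at$ | $-t^2$ | $st+b-at$ |

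Each law is a nondegenerate Gaussian, with mean affine in $s$ and covariance independent of $s$. By Eq. (4), the family has the form (2).

**The assumptions hold.**

- At $u_0,\dots,u_3$ all weights vanish, since $bt=(v_2^2-v_3^2)/2$.
- The environment $u_2$ changes each $\tau_j$ and no $\kappa_j$. The environment $u_3$ changes $\kappa_1$ but not $\tau_1$, and $u_1$ does the same for nodes 2 and 3. This gives Asms. 3.3(b) and 3.4.
- The nonzero weights are exactly $s\to v_2,v_3$ at $u_4$, then $v_1\to v_2,v_3$ at $u_5$, and $v_2\to v_3$ at $u_6$. This gives Asm. 3.3(a) for nodes 2 and 3.
- At $u_7$, integrating out $b$ and $t$ leaves a density proportional to $\exp\{-a^2/2+(s-a)^2/8\}$. So $s\to v_1$ has weight $-1/3$, which gives Asm. 3.3(a) for node 1.
- At $u_3$, the variance ratios $(1,2,2/3)$ are distinct.

**An equivalent model.** In complex notation, define

$$T(a+\mathrm ib,\ t)=\Big((a+\mathrm ib)\,\frac{1-\mathrm it}{1+\mathrm it},\ -t\Big).$$

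This smooth involution rotates the $(a,b)$-plane by an angle depending on $t$, and then reflects $t$. It therefore preserves $\|v\|$ and Lebesgue measure. It is not affine, because the rotations at $t=0$ and $t=1$ differ. By substitution, it also preserves

$$(a+\mathrm ib)(1-\mathrm it)=(a+bt)+\mathrm i(b-at).$$

Hence the conditional laws of $T(z_\nu)$ are given by the same table, except that the terms $t$ at $u_1$ and $st$ at $u_4,u_7$ change sign. These signs affect none of the checks above. Both models satisfy Asms. 3.1–3.5, and Asm. 3.7 holds with $\mathcal U_0=\{u_0,u_3\}$. With decoder $(s,y)\mapsto(s,T(y))$, the second model generates the same data as the first.

## 6 CONCLUSION

Alignment identifies the invariant block because Gaussian pairs have full support. A single anchor cannot identify two or more responsive coordinates, because a rotated Gaussian is again a linear structural model. Joint richness and separating anchors remove the nonlinear and rotational ambiguities. These results concern the theoretical guarantee in [S] and do not bear on its reported prediction accuracy.

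## REFERENCES

[S] Anonymous. Identifying unperturbed cellular programs enables accurate single-cell perturbation prediction. Manuscript.

A. Belouchrani, K. Abed-Meraim, J.-F. Cardoso and E. Moulines. A blind source separation technique using second-order statistics. *IEEE Trans. Signal Processing*, 45(2), 1997.

A. Hyvärinen and H. Morioka. Unsupervised feature extraction by time-contrastive learning and nonlinear ICA. *NeurIPS*, 2016.

A. Hyvärinen and P. Pajunen. Nonlinear independent component analysis: Existence and uniqueness results. *Neural Networks*, 12(3), 1999.

W. Jiang, Y. Liu, Y. Cai, E. Gao, J. Dong, E. Abbasnejad, L. Yao and J. Q. Shi. What makes a representation good for single-cell perturbation prediction? *ICML*, 2026. arXiv:2605.19343.

I. Khemakhem, D. Kingma, R. Monti and A. Hyvärinen. Variational autoencoders and nonlinear ICA: A unifying framework. *AISTATS*, 2020.

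Y. Liu, Z. Zhang, D. Gong, M. Gong, B. Huang, A. van den Hengel, K. Zhang and J. Q. Shi. Identifying weight-variant latent causal models. *JMLR*, 27, 2026. arXiv:2208.14153.

D.-T. Pham and J.-F. Cardoso. Blind separation of instantaneous mixtures of nonstationary sources. *IEEE Trans. Signal Processing*, 49(9), 2001.

D. H. Smith. Variance fingerprints: Component-wise identification of content factors by augmentation design. arXiv:2610.14260, 2026.

J. von Kügelgen, Y. Sharma, L. Gresele, W. Brendel, B. Schölkopf, M. Besserve and F. Locatello. Self-supervised learning with data augmentations provably isolates content from style. *NeurIPS*, 2021.

J. von Kügelgen, J. Ketterer, M. Vollenweider, M. Scholkemper, X. Shen, N. Meinshausen and J. Peters. Extrapolation guarantees for perturbation modeling under the additive latent shift assumption. arXiv:2504.18522, 2025.

# Appendices

## A RELATED WORK

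**Contrastive representation learning.** Step 1 below is the full-support case of the continuity argument of von Kügelgen et al. (2021). It replaces the coordinate-by-coordinate case analysis in [S] and needs none of Asms. 3.1, 3.3 and 3.4.

**Identifiable Gaussian representations.** Cancelling Jacobians in likelihood ratios is standard (Hyvärinen & Morioka, 2016; Khemakhem et al., 2020). For mean shifts, von Kügelgen et al. (2025) prove identifiability up to an orthogonal map. Separating sources by joint diagonalization is classical (Belouchrani et al., 1997; Pham & Cardoso, 2001).

Smith (2026) combines variance separation with the fact that a quadratic polynomial of a nondegenerate Gaussian vector is Gaussian only if it is affine. Steps 3 and 4 use the same two ideas, and we claim neither as new. Our setting additionally allows responsive edges outside $\mathcal U_0$ and dependence on $z_\iota$. It also replaces environments of equal covariance by a span condition.

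**Sources of non-identifiability.** The rotational ambiguity of Gaussians is classical; see also Smith (2026, Lemma 1). Position-dependent rotations appear in Hyvärinen & Pajunen (1999). What § 5.2 adds is a choice of angle that keeps an entire anisotropic family Gaussian while meeting the assumptions of [S].

**Weight-variant causal models.** Theorem 1 of Jiang et al. (2026) assumes an invertible $2d_\nu\times2d_\nu$ matrix of changes in the natural parameters of the noise. It also assumes that the incoming weights of each node vanish in some environment. A model with zero weights, and with one mean shift and one variance change per node, meets both conditions. So do its small rotations, by the continuity argument in App. B.3. Thus the component-wise conclusion of that theorem also fails as stated.

Theorem 1 of Liu et al. (2026) includes joint rank conditions that [S] does not assume. On a complete graph these conditions also survive small rotations, so adding them would not rescue Claim II.

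## B PROOFS AND TECHNICAL DETAILS

### B.1 NOTATION

We write $h=f\circ g$ for the encoder in true latent coordinates, $p(s)$ for the density of $z_\iota$, and $J_k$ for the absolute Jacobian determinant of a map $k$. The fitted counterparts of $p,p_u,\ell_u,\Sigma_u,r_j$ carry hats.

### B.2 PROOF OF THM. 3.1

**Step 1 (The invariant code depends only on $z_\iota$).** The alignment loss is zero. So for at least one $u$, the pair drawn at $(u_0,u)$ satisfies

$$f_\iota(g(s,v))=f_\iota(g(s,v'))\quad\text{a.s.}$$

The triple $(s,v,v')$ has an everywhere positive density. The set where this equality fails is open and null, hence empty. Thus $f_\iota(g(s,v))=\psi(s)$ everywhere, and $\psi$ is injective by the side condition.

Claim I asks for a bijection onto all of $\mathbb R^{d_\iota}$, but only almost surely. Take a null set $N$ with the cardinality of the continuum. The complement of $\psi(N^c)$ contains $\psi(N)$, so it has that cardinality too. Let $h_\iota$ equal $\psi$ on $N^c$ and map $N$ bijectively onto this complement. This proves part 1.

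**Step 2 (Conditional laws correspond).** For a tied solution, $h(s,v)=(\psi(s),k_s(v))$ is a diffeomorphism carrying each true latent law to the fitted one. Since $\psi$ is injective, each $k_s$ is a diffeomorphism of $\mathbb R^{d_\nu}$. Change of variables gives, everywhere by continuity,

$$p(s)\,p_u(v\mid s)=\hat p(\psi(s))J_\psi(s)\cdot\hat p_u(k_s(v)\mid\psi(s))J_{k_s}(v).$$

Integrating over $v$ gives $p(s)=\hat p(\psi(s))J_\psi(s)$. Therefore

$$p_u(v\mid s)=\hat p_u(k_s(v)\mid\psi(s))J_{k_s}(v).\tag{6}$$

If $d_\nu=1$, then $k_s$ is a monotone map between the two control Gaussians, which do not depend on $s$. Comparing distribution functions leaves two possible maps, both affine, and we go to Step 5. Otherwise, fix $s$ in the dense set of Asm. 3.6.

**Step 3 ($k_s$ is affine).** Dividing Eq. (6) by its control case gives $\ell_u(s,v)=\hat\ell_u(\psi(s),k_s(v))$. By Asm. 3.6, each coordinate $\pi$ of $k_s^{-1}$ is therefore a polynomial of degree at most two. Let $H$ be its Hessian, and let $Y$ have the fitted control law of the responsive block.

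By Eq. (6), $\pi(Y)$ is Gaussian, so $\mathbb E e^{t\pi(Y)}<\infty$ for every real $t$. This requires $\hat\Sigma_{u_0}^{-1}-tH\succ0$ for every real $t$, and hence $H=0$. Thus $k_s(v)=Av+c$ with $A$ invertible.

**Step 4 ($A$ is a scaled permutation).** Eq. (6) gives $\hat\Sigma_u=A\Sigma_uA^\top$, so

$$\hat\Sigma_u\hat\Sigma_{u_0}^{-1}A=A\,\Sigma_u\Sigma_{u_0}^{-1}.$$

For $u\in\mathcal U_0$ these covariances are diagonal, and the identity reads $\hat r_i(u)A_{ij}=A_{ij}r_j(u)$. By Asm. 3.7, no row of $A$ has two nonzero entries. Hence $A=PD$.

Given $P$ and the signs of $D$, the control variances determine $D$, and the control means determine $c$. So $k_s$ belongs to a finite set of maps that does not depend on $s$.

**Step 5 ($k_s$ does not depend on $s$).** For each of these finitely many maps $K$, the set $\{s:k_s=K\}$ is closed. These sets are disjoint and their union is dense, so they partition $\mathbb R^{d_\iota}$. By connectedness, one of them is the whole space. This proves part 2. ∎

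### B.3 PROOF OF THM. 3.2

**A common construction.** Let $T$ be a diffeomorphism of $\mathbb R^{d_\nu}$. Suppose that, given $z_\iota=s$ and $u$, the vector $T(z_\nu)$ has a nondegenerate law $\mathcal N(\hat B_us+\hat a_u,\hat\Sigma_u)$, with $\hat B_{u_0}=0$ and $\hat\Sigma_{u_0}$ diagonal. Keep Eq. (1), choose the responsive parameters by Eq. (4), and set

$$\hat g(s,y)=g(s,T^{-1}(y)),\qquad f=\hat g^{-1}.$$

This model satisfies Asms. 3.1 and 3.2 and generates the same observations and pairs. Since $f(x)=(z_\iota,T(z_\nu))$, the alignment loss is zero and the injectivity condition holds. So we have a tied solution.

**Part 1.** The true model with encoder $f(x)=(z_\iota,0)$ is a solution. For the tied solution, take $T(v)=-v$. This leaves $\lambda_{\nu\nu}$ and all variances unchanged.

**Part 2.** Let $Q_\theta$ rotate the $(i,j)$-plane by $\theta$. Put

$$S=\Sigma_{u_0}^{1/2},\qquad M=SQ_\theta S^{-1},\qquad T(v)=a_{u_0}+M(v-a_{u_0}).$$

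The conditional laws of $T(z_\nu)$ are Gaussian, with $\hat B_u=MB_u$ and $\hat\Sigma_u=M\Sigma_uM^\top$. In particular, $\hat B_{u_0}=0$.

For $u\in\mathcal U_0$ we have $\Sigma_u=S\operatorname{diag}(r(u))S$. The middle factor commutes with $Q_\theta$ because $r_i(u)=r_j(u)$. Hence $\hat\Sigma_u=\Sigma_u$ is diagonal, and Eq. (4) gives $\hat\lambda_{\nu\nu}(u)=0$. The common construction now applies. For $0<\theta<\pi/2$, row $i$ of $M$ has two nonzero entries.

Suppose the graph is complete. The fitted parameters at each $u$ are continuous in $\theta$ and equal the true ones at $\theta=0$. Asm. 3.3 is witnessed by finitely many nonzero determinants, so it persists for small $\theta$. Each label that changes node $j$ at $\theta=0$ still changes it for all sufficiently small $\theta$. By Fatou's lemma, Asm. 3.4 persists as well.

**Part 3.** Apply the common construction to the model and the map $T$ of § 5.2, where all the required properties were verified. ∎
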